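\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pab}{p_{\alpha\beta}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\thit}{\mathcal{T}_{\mathsf{hitting}}}

\begin{document}

\title{\bf Relay Airdrops: The Cost of a Launch\\ When Only Total Participation Is Observed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An airdrop pays its recipients whether or not they contribute. We study $n$ players who each contribute or abstain, and a designer whose payments may depend on the \emph{number} of contributors, but not on their identities. The token price reveals this number whenever the system's value is a strictly increasing function of it.

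For uniform costs, we determine up to constant factors the least budget that guarantees participation by a fixed fraction of the players, smaller than one and larger than what logit noise alone provides. If rewards are equal across players, or monotone in participation, it is $\Theta(n^2)$. Without these restrictions it is $\Theta(n)$ for a guarantee in every mixed Nash equilibrium, $\Theta(n)$ for a fast launch under logit dynamics, $\Theta(n^{3/2})$ for every quantal response equilibrium, and $\Theta(n^2)$ for every correlated equilibrium.

The savings come from \emph{relay airdrops}, in which teams of players hold sawtooth rewards that are out of phase. If costs are known exactly and rewards may be set with very high precision, a relay makes any chosen set of at most half of the players the contributors of the \emph{unique} Nash equilibrium, paying each at most twelve times her cost. A second relay needs only an upper bound on the costs and launches in $O(n\log n)$ expected steps of logit dynamics.
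\end{abstract}

\section{Introduction}
A new blockchain needs contributors before it has any means of checking who they are. The airdrop games of \citet{GKP} model this situation: every recipient holds a share of the tokens, and contributes only if the resulting rise in the value of that share covers her cost. Their analysis exposes two obstacles.
\begin{itemize}
\item \emph{Free riding.} A recipient captures at most $1/n$ of the value she creates. To select the good equilibrium of a technology that needs $\tau$ contributors of cost $\alpha$, the airdrop must be worth about $\alpha n\tau$, which is $n$ times the cost of the work.
\item \emph{Coordination.} Bad equilibria often coexist with the good ones, and noisy best responses may need exponential time to escape from them.
\end{itemize}
The first obstacle alone has a classical remedy, which is to reimburse the intended contributors when the target is met and to pay nothing otherwise \citep{Holmstrom}. This does nothing about the second, since a lone contributor is never reimbursed. The designer therefore wants to know the following.
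\begin{quote}
\emph{How much does a launch cost if it must succeed in every equilibrium, or within a short time? Is the extra factor $n$ forced by hidden contributions, or does it come from the form of the airdrop?}
\end{quote}
We answer these questions for \emph{contingent airdrops}, in which the amount that a recipient can claim depends on the final level of participation. No individual action is observed and no messages are exchanged.

\begin{example}[A linear technology]\label{ex:intro}
There are a million players of cost $1$, and each contribution adds $100$ to the system's value. A holder of a fixed share contributes only if she owns at least $1\%$ of the tokens. Thus an equal airdrop attracts nobody, and no fixed allocation attracts more than $100$ players.

Now split the players into two teams. The value of a player's claim grows by slightly more than $1$ with each new contributor, and falls back to zero at every twelfth one. The resets of the two teams are six contributors apart. All claims stay small, and yet at every level a whole team wants to contribute. With suitable slopes and boundary rules (Theorem~\ref{th:unique}), the game has exactly one Nash equilibrium, pure or mixed. In it, half a million players contribute and the designer keeps at least $88\%$ of the tokens.
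\end{example}

The difficulty lies in mixed strategies. If many players randomize, the sawtooth averages out and its incentives disappear. The cost of a launch turns out to be governed by how much uncertainty about participation the players can sustain.

\subsection{Our Contribution}
Contributions are binary throughout, and the number of contributors is observed exactly. The tight bounds concern uniform costs and a fixed target fraction below one and above the logit noise level. They are collected in Theorem~\ref{th:main}.

\paragraph{A unique equilibrium at linear cost (Section~\ref{sec:nash}).}
Suppose costs are known, possibly heterogeneous. For any set of at most $(1-\varepsilon)n$ players, we construct an airdrop whose only Nash equilibrium has exactly these players contribute. Each receives $O(1/\varepsilon)$ times her cost, and best responses reach the equilibrium from zero participation in $O(n^2)$ expected steps. The key is an inequality on leave-one-out probabilities (Lemma~\ref{le:four}), which we use to ensure that at most three players can randomize. The construction needs doubly exponentially small incentive margins. A variant makes all $n$ players contribute with budget $O(n^{3/2})$.

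\paragraph{A fast launch at linear cost (Section~\ref{sec:logit}).}
With constant margins, a relay brings logit dynamics to the target in $O(n\log n)$ expected steps. The stationary probability of being below the target is exponentially small.

\paragraph{The price of noise and of correlation (Section~\ref{sec:noise}).}
The optimal budget is $\Theta(n^{3/2})$ for quantal response equilibria. If each player errs with probability at most $\eta$, it is $\Theta(\sqrt{\eta}\,n^{3/2})$ for all $\eta$ between $n^{-1/3}$ and a constant. For correlated equilibria it is $\Theta(n^2)$. These lower bounds hold for all contingent airdrops.

\paragraph{Equal or monotone airdrops (Section~\ref{sec:lower}).}
Relays are unequal and non-monotone, and both features are necessary. An equal or monotone airdrop with budget $o(n^2)$ has a Nash equilibrium below the target, and its launch time is exponential. This covers every fixed allocation of tokens.

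\paragraph{Applications (Section~\ref{sec:app}).}
Our linear-cost relays pay $O(\ell)$ in total when $\ell$ players contribute. They can therefore be paid in the new token for any strictly increasing technology whose value per contributor is always at least a large enough constant times the cost.

\subsection{Related Work}
\paragraph{Airdrops.}
The model, the technologies and the question of launch time come from \citet{GKP}, who analyze equal fixed allocations. Participation games with threshold success are studied by \citet{Chaidos} and \citet{Zhang}, and vesting with random audits by \citet{Javarone}.

\paragraph{Teams and Unique Implementation.}
Our game is a deterministic team problem with limited liability \citep{Holmstrom}. The contracts of Holmstr\"om, and the nearly efficient partnerships of \citet{LM}, make a good outcome one of possibly many equilibria. The standard route to uniqueness is divide and conquer \citep{Segal,Winter,Chan}, which makes the game dominance solvable. Such a game has a unique correlated equilibrium, so in our setting this route costs $\Omega(n^2)$ by Theorem~\ref{th:ce}. Cheaper uniqueness has been obtained with additional instruments: messages \citep{Ma}, private random contracts \citep{HLR}, or peer monitoring \citep{ParkSong}. Relays are public and deterministic, and use none of these.

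In combinatorial agency \citep{BFNW}, recent work treats worst-case coarse correlated equilibria \citep{DEFK} and equal pay \citep{FGPS}. The contracts there are linear, hence monotone. Monotonicity is also a common requirement in security design \citep{Innes}. We show that here it costs a factor of order $n$.

\paragraph{Techniques.}
That independent noise limits average influence to order $1/\sqrt n$ is well known \citep{FLP,ANS}, and \citet{SW} derive related limits on incentives in large groups. Lemma~\ref{le:pivot} is a version of this principle. Hierarchies of very small quantities appear in implementation theory \citep{AM}, and are used by \citet{CDO} to tell players apart in anonymous games. Our bound for correlated equilibria starts from the duality argument of \citet{HS}.

\section{Modeling Contingent Airdrops}\label{sec:model}
\subsection{Parameters and Underlying Game}
\paragraph{Contributors.}
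Player $i\in\{1,\dots,n\}$ chooses $a_i\in\{0,1\}$ at cost $c_ia_i$, where $0<c_i\le \cmax$. The \emph{level} is $\ell=\sum_i a_i$, and $\ell_{-i}=\ell-a_i$. The system's value is $V(\ell)$, for a non-decreasing technology $V\geq 0$.

\paragraph{Rewards and utilities.}
A \emph{contingent airdrop} is a list of functions $f_i:\{0,\dots,n\}\to[0,\infty)$. Player $i$ has utility $f_i(\ell)-c_ia_i$, and we write
\[
\Delta_i(k):=f_i(k+1)-f_i(k)\ .
\]
We assume that $\ell$ is observable, as it is from the token price when $V$ is strictly increasing. The airdrop of \citet{GKP} is the case $f_i=\rho V/n$ with $\rho\in[0,1]$.

\paragraph{Equilibria.}
In a mixed profile $p\in[0,1]^n$, the players contribute independently with probabilities $p_i$. Let
\[
\mu(p):=\sum_i p_i\ ,\qquad v(p):=\sum_i p_i(1-p_i)\ ,\qquad G_i(p):=\E[\Delta_i(\ell_{-i})]-c_i
\]
be the mean of the level, its variance, and the gain of $i$ from contributing. Let $\sigma(y):=1/(1+e^{-y})$, and let $\beta>0$ be the inverse noise.
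\begin{itemize}
\item $p$ is an \emph{$\eta$-trembling equilibrium} if $G_i(p)>0$ implies $p_i\ge1-\eta$, and $G_i(p)<0$ implies $p_i\le\eta$ \citep[compare][]{Myerson}. The case $\eta=0$ is a \emph{Nash equilibrium}.
\item $p$ is a \emph{quantal response equilibrium} (QRE) if $p_i=\sigma(\beta G_i(p))$ for all $i$ \citep{MP}.
\item A distribution on $\{0,1\}^n$ is a \emph{correlated equilibrium} if, for all $i$,
\begin{equation}\label{eq:ce}
\E[(1-a_i)(\Delta_i(\ell_{-i})-c_i)]\le0\le\E[a_i(\Delta_i(\ell_{-i})-c_i)]\ .
\end{equation}
\end{itemize}

\paragraph{Dynamics.}
In each step a uniformly random player $i$ revises her action. Under \emph{logit dynamics} \citep{Blume} she picks $1$ with probability $\sigma(\beta(\Delta_i(\ell_{-i})-c_i))$. Under \emph{best response dynamics} she picks her better action. We write $\thit(y)$ for the expected time that logit dynamics take to go from level $0$ to a level of at least $y$.

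\subsection{Special Cases}
An airdrop is \emph{equal} if all $f_i$ coincide, and \emph{monotone} if all $f_i$ are non-decreasing. Every fixed allocation $f_i=\rho_iV$ is monotone. Costs are \emph{uniform} if $c_i=\alpha$ for all $i$. In that case, logit noise makes a fraction $\pab:=\sigma(-\alpha\beta)$ of the players contribute on average without any reward.

\subsection{Objectives and Metrics}
\paragraph{Budget.}
The \emph{budget} is the amount that the designer must be able to pay,
\[
B:=\max_\ell\sum_i f_i(\ell)\ .
\]
It accounts for payments both in and out of equilibrium. The airdrop is \emph{self-financed} if $\sum_if_i(\ell)\le V(\ell)$ for all $\ell$, so that it can be paid entirely in the new token.

\paragraph{Securing a target.}
An airdrop \emph{secures} the fraction $x$ under an equilibrium notion if $\E[\ell]\ge xn$ in every such equilibrium. It secures $x$ under logit dynamics if $\thit(xn)\le n^2$. Any larger polynomial would give the same results.

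\begin{theorem}[the cost of a launch]\label{th:main}
Fix a uniform cost $\alpha>0$, an inverse noise $\beta>0$ and a target $x\in(\pab,1)$. As $n\to\infty$, the least budget that secures $x$ is as follows, with constants depending only on $\alpha,\beta,x$.
\begin{center}\upshape
\begin{tabular}{lccc}
\toprule
 & All airdrops & Equal & Monotone\\
\midrule
Logit dynamics & $\Theta(n)$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
Nash equilibria & $\Theta(n)$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
$\eta$-trembling, $n^{-1/3}\le\eta\le(1-x)/2$ & $\Theta(\sqrt\eta\,n^{3/2})$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
Quantal response equilibria & $\Theta(n^{3/2})$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
Correlated equilibria & $\Theta(n^2)$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

Different rows are attained by different airdrops. The next three sections give the individual bounds, and the proofs are in Appendix~\ref{app}.

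\section{Relay airdrops}\label{sec:relay}
The reward of a player in a relay climbs at a constant slope and drops to zero at the reset levels of her team. Members of a team are activated gradually, so that little is owed while participation is low.

\begin{definition}[relay]\label{def:relay}
A relay consists of disjoint ordered teams $T_0,\dots,T_{K-1}$, reset sets $C_0,\dots,C_{K-1}\subseteq\Z$ that are unbounded below, and slopes $s_i>c_i$. If $i$ is the $j$-th member of $T_t$, let
\[
b_i:=\max\{k\in C_t: k\le j-3\}\ ,\qquad S_i:=C_t\cup\{k\in\Z:k\le b_i\}\ .
\]
Her reward is given by $f_i(0)=0$ and
\[
f_i(k+1)=\begin{cases}0& k\in S_i\ ,\\ f_i(k)+s_i& k\notin S_i\ .\end{cases}
\]
Players who belong to no team receive nothing.
\end{definition}

\begin{lemma}\label{le:pay}
Suppose that each $C_t$ contains a residue class modulo $L$, and that all slopes are at most $s$. Then $f_i(\ell)\le(L-1)s_i$ for every team member $i$, and $\sum_if_i(\ell)\le K(2L-1)s\ell$, for all $\ell$.
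\end{lemma}

\subsection{A unique Nash equilibrium}\label{sec:nash}
If the slope of a player barely exceeds her cost, she is indifferent only when her probability of facing a reset is close to a specific tiny value. Teammates face the same resets, and their probabilities differ only because each leaves out her own action. The next lemma says that such probabilities cannot lie on four very different scales.

\begin{lemma}[four players]\label{le:four}
Let $p$ be a mixed profile, let $C\subseteq\Z$, and let $q_i=\Pr[\ell_{-i}\in C]$. There are no four players, say $1,2,3,4$, with
\[
q_1\le1/3\ ,\qquad q_2<q_1^2\ ,\qquad q_3<q_2^2\ ,\qquad q_4<q_3^2\ .
\]
\end{lemma}

By giving every player her own scale, we allow at most three members of each team to randomize. Spacing the resets of different teams then allows at most three in the whole game. The level is thus almost deterministic, and the sawtooth cannot average out.

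\begin{theorem}[unique equilibrium]\label{th:unique}
For arbitrary known costs, let $A$ be any set of $\tau$ players with $1\le\tau<n$, and let $K=\lceil n/(n-\tau)\rceil$. There is a relay with the following properties.
\begin{enumerate}
\item The profile in which exactly the players of $A$ contribute is a strict Nash equilibrium. There is no other Nash equilibrium, pure or mixed.
\item In this equilibrium each $i\in A$ receives at most $6Kc_i$, and all other players receive nothing.
\item At every level $\ell$, the total payment is at most $12K\cmax\min\{K\ell,\tau\}$.
\item Best response dynamics reach the equilibrium from level $0$ in at most $4n\tau$ expected steps.
\end{enumerate}
\end{theorem}

For $\tau\le n/2$ we have $K=2$. A designer who could verify contributions would still have to pay $c_i$ to each $i\in A$, so hidden contributions and coordination together cost a factor of at most $12$ in equilibrium.

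The construction uses a reserve team outside $A$, whose members would step in if participation fell short. Without spare players the bound is larger, though still subquadratic.

\begin{theorem}[full participation]\label{th:full}
For arbitrary known costs, there is a relay whose unique Nash equilibrium has all $n$ players contribute, and in which $f_i(\ell)\le7\lceil\sqrt n\,\rceil c_i$ for all $i$ and $\ell$.
\end{theorem}

\begin{remark}[precision]
Both theorems use the slopes
\begin{equation}\label{eq:slopes}
s_i=(1+\varepsilon_i)c_i\ ,\qquad \varepsilon_i:=(2n)^{-3^{i+1}}\ .
\end{equation}
They describe what exact Nash equilibrium permits, and rely on exact costs and exact optimization. The airdrops in Section~\ref{sec:logit} and Section~\ref{sec:noise} have constant margins.
\end{remark}

\subsection{Logit dynamics and convergence time}\label{sec:logit}
Under logit dynamics a player responds to the current level, at which at most one team faces a reset. This produces an upward drift from every profile below the target.

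\begin{theorem}[fast launch]\label{th:logit}
Let $x\in(0,1)$, $K=\lceil12/(1-x)\rceil$ and $s=\cmax+\beta^{-1}\ln K$. There is a relay with total payment at most $6Ks\min\{2K\ell,n\}$ at each level $\ell$ such that, for all large $n$ and all costs bounded by $\cmax$:
\begin{enumerate}
\item From any profile, logit dynamics reach a level of at least $xn$ in $O(n\log n)$ expected steps.
\item The stationary probability that $\ell<xn$ is $e^{-\Omega(n)}$.
\end{enumerate}
The constants depend only on $x$.
\end{theorem}

\begin{remark}[non-anonymous technologies]
Suppose that the value $V(a)$ depends on who contributes, with all marginal contributions in $[1,W]$. Pay each member of $T_t$ the amount $s\cdot((V(a)-3Wt)\bmod 3WK)$. The interval $[V(a)-W,V(a)+W]$ contains at most one multiple of $3W$. Hence, in all teams but at most one, contributing raises a player's reward by at least $s$. This gives inequality~\eqref{eq:eager}, from which both claims of Theorem~\ref{th:logit} follow, with budget $3WKsn$.
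\end{remark}

\section{Noisy and correlated play}\label{sec:noise}
In this section and the next, costs are uniform. Intuitively, a sawtooth works only if its period exceeds the fluctuations of the level, and the reward per player is proportional to the period. Fluctuations are of order $\sqrt n$ under independent noise and can be of order $n$ under correlation.

\subsection{Independent noise}
\begin{theorem}[upper bounds]\label{th:noiseUB}
Fix $x\in(0,1)$ and let $n$ be large.
\begin{enumerate}
\item A budget of $O((\alpha+1/\beta)\,n^{3/2})$ suffices to secure $x$ in all QRE.
\item For $0\le\eta\le(1-x)/2$, a budget of $O(\alpha(\sqrt\eta\,n^{3/2}+n^{4/3}))$ suffices to secure $x$ in all $\eta$-trembling equilibria.
\end{enumerate}
The constants depend only on $x$.
\end{theorem}

For $\eta=0$, the second airdrop secures $x$ in all Nash equilibria with budget $O(\alpha n^{4/3})$. Its rewards are rational multiples of $\alpha$ with $O(\log n)$ bits. Extreme precision is therefore not needed to get well below the quadratic cost.

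\begin{theorem}[lower bounds]\label{th:noiseLB}
Consider any contingent airdrop.
\begin{enumerate}
\item If it secures $x\in(\pab,1)$ in all QRE, then $B=\Omega(n^{3/2})$, with a constant depending on $\alpha,\beta,x$.
\item If it secures $x\in(0,1]$ in all $\eta$-trembling equilibria, where $0<\eta<1$, then $B\ge\alpha\sqrt\eta\,(xn)^{3/2}/16$.
\end{enumerate}
\end{theorem}

\subsection{Correlated equilibria}
If the players have a correlation device, no shape of the rewards avoids the quadratic cost.

\begin{theorem}\label{th:ce}
Let $m\ge2$ be an integer. If every correlated equilibrium of a contingent airdrop has $\E[\ell]>8m$, then $B\ge\alpha m^2/48$.
\end{theorem}

\section{Equal or monotone airdrops}\label{sec:lower}
A monotone airdrop cannot take back what it has promised, so the incentives needed at different levels add up. An equal airdrop can reset, but then all players face the reset together.

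\begin{theorem}[bad equilibria]\label{th:restricted}
Fix $\alpha,\beta$ and $x\in(\pab,1)$. If an equal or monotone airdrop secures $x$ in all Nash equilibria, or in all QRE, then $B=\Omega(n^2)$.
\end{theorem}

\begin{theorem}[hitting time]\label{th:slow}
Fix $\alpha,\beta$ and $x\in(\pab,1)$. There are $\kappa_1,\kappa_2>0$ such that, for all large $n$:
\begin{enumerate}
\item Every equal or monotone airdrop has $\thit(xn)\ge\exp(\kappa_1n-\kappa_2B/n)$.
\item Every contingent airdrop has $\thit(xn)\ge\exp(\kappa_1n-\kappa_2B)$.
\end{enumerate}
\end{theorem}

\section{Application to technology functions}\label{sec:app}
Parts 1--3 of Theorem~\ref{th:unique} immediately give a sufficient condition for a launch that needs no outside funds. The constant in the condition does not grow with $n$.

\begin{corollary}\label{cor:self}
Let $n,K\ge2$ be integers, let the costs be known, and let $V$ be strictly increasing with $V(\ell)\ge12K^2\cmax\ell$ for all $\ell$. There is a self-financed airdrop, contingent only on the token price, whose unique Nash equilibrium has $\tau=\lfloor(1-1/K)n\rfloor$ contributors. In equilibrium it pays at most $6K\cmax\tau\le V(\tau)/(2K)$.
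\end{corollary}

We compare with the equal fixed allocations of \citet{GKP}, for uniform costs.

\paragraph{Linear technologies.}
For $V(\ell)=\lambda\ell$, those allocations attract nobody once $n>\lambda/\alpha$. If $\lambda\ge48\alpha$, take $K=\lfloor\sqrt{\lambda/(12\alpha)}\rfloor$ in the corollary. The designer then keeps a fraction $1-O(\sqrt{\alpha/\lambda}+1/n)$ of the maximum value $V(n)$.

\paragraph{Metcalfe's Law.}
For $V(\ell)=\lambda\ell^2$, zero participation is an equilibrium of all those allocations once $n\ge\lambda/\alpha$. If $\lambda\ge12K^2\alpha$, a relay has a unique equilibrium with $\lfloor(1-1/K)n\rfloor$ contributors, in which it gives away a fraction $O(1/n)$ of the tokens.

\paragraph{Threshold technologies.}
Here the price is constant below the threshold $\tau$, so our results need another source for the level, such as an aggregate activity statistic. Given such a source and $\tau\le n/2$, a fund of $24\alpha\tau$ makes success the unique Nash equilibrium. Alternatively, a fund of $O((\alpha+1/\beta)n)$ gives a launch time of $O(n\log n)$. Under fixed allocations this time is exponential whenever $\tau/n$ exceeds $\pab$ by a constant.

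\section{Conclusions and future work}
When total participation is observable, hidden contributions do not by themselves force a quadratic budget. Unequal, non-monotone rewards bring it down to linear under Nash play and under logit dynamics, and to order $n^{3/2}$ under quantal response. Correlation restores the quadratic cost.

We do not know whether Theorem~\ref{th:full} is tight, what the optimal budget is for $0<\eta\ll n^{-1/3}$, or how much precision Theorem~\ref{th:unique} really requires. Our model also excludes collusion and price manipulation, both of which non-monotone rewards may invite.

\newpage
\appendix
\section{Postponed Proofs}\label{app}
We use two classical facts about a sum of independent Bernoulli variables: its law is unimodal, and if its mean is an integer, then the mean is a mode \citep{Darroch}.

For either dynamics, let $r_i(a)$ be the probability that $i$ picks $1$ when revising at the profile $a$. Let $P(a)$ and $Q(a)$ be the probabilities that the level moves up and down. Then
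\begin{equation}\label{eq:drift}
P(a)-Q(a)=\frac1n\Big(\sum_ir_i(a)-\ell\Big)\ ,\qquad Q(a)\le\frac\ell n\ .
\end{equation}

\subsection{Proof of Lemma~\ref{le:pay}}
\begin{proof}
Any $L$ consecutive integers meet $S_i$, so $f_i(\ell)\le s_i\min\{\ell,L-1\}$. The $j$-th member of a team has $b_i\ge j-2-L$. She is paid at level $\ell$ only if $\ell-1>b_i$, which forces $j\le\ell+L$. The total is thus at most $Ks(\ell+L)\min\{\ell,L-1\}\le Ks(2L-1)\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:four}}
\begin{proof}
For distinct $i,j$, let $y_0=\Pr[\ell-a_i-a_j\in C]$ and $y_1=\Pr[\ell-a_i-a_j+1\in C]$. By independence,
\[
q_i=(1-p_j)y_0+p_jy_1\ ,\qquad q_j=(1-p_i)y_0+p_iy_1\ .
\]
Write $m_i=\min\{p_i,1-p_i\}$. We obtain two inequalities.
\begin{enumerate}
\item[(a)] We always have $q_j\ge m_i\max\{y_0,y_1\}\ge m_iq_i$.
\item[(b)] If $p_i,p_j\le1/2$, then $q_i\le y_0+p_j\le2q_j+m_j$. Exchanging $y_0$ and $y_1$, the bound $q_i\le 2q_j+m_j$ also holds if $p_i,p_j\ge1/2$.
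\end{enumerate}
Suppose that four players as in the statement exist. Then $q_1,q_2,q_3>0$, and $q_j<q_i^2$ whenever $i<j\le4$. By (a), $m_i\le q_4/q_i<q_i$ for $i=1,2,3$. Two of these three players, say $i<j$, have probabilities on the same side of $1/2$. By (b),
\[
q_i\le2q_j+m_j<3q_j<3q_i^2\le q_i\ ,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{th:unique}}
Call player $i$ a \emph{mixer} if $0<p_i<1$, and \emph{sure} if $p_i=1$. We first describe the equilibria of any relay with the slopes~\eqref{eq:slopes}.

\begin{lemma}\label{le:mixers}
In a Nash equilibrium of a relay with slopes~\eqref{eq:slopes}, each team has at most three mixers, and each mixer $i\in T_t$ has $\Pr[\ell_{-i}\in C_t]>0$.
\end{lemma}
\begin{proof}
Let $i\in T_t$ be a mixer, and put $q_i=\Pr[\ell_{-i}\in C_t]$ and $d_i=\Pr[\ell_{-i}\in S_i]$. The gain $\Delta_i(k)-c_i$ equals $\varepsilon_ic_i$ for $k\notin S_i$. For $k\in S_i$ it equals $-f_i(k)-c_i$, which lies in $[-(2n-1)c_i,-c_i]$. Since $G_i(p)=0$, we get $d_i\le\varepsilon_i(1-d_i)\le(2n-1)d_i$, and therefore
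\[
\varepsilon_i/(2n)\le d_i\le\varepsilon_i\ .
\]
The variable $\ell_{-i}$ takes at most $n$ values, so a mode has probability at least $1/n>d_i$. The mode thus lies outside $S_i$, and hence above $b_i$. By unimodality, every $k\le b_i$ satisfies $\Pr[\ell_{-i}=k]\le\Pr[\ell_{-i}=b_i]\le q_i$, because $b_i\in C_t$. So every element of $S_i$ has probability at most $q_i$, which gives $q_i\le d_i\le nq_i$. It follows that
\[
\varepsilon_i/(2n^2)\le q_i\le\varepsilon_i\le1/3\ .
\]
For mixers $i<j$ of the same team, we then have $q_j\le\varepsilon_j\le\varepsilon_i^3<\varepsilon_i^2/(4n^4)\le q_i^2$. Lemma~\ref{le:four} rules out four of them.
\end{proof}

\begin{lemma}\label{le:window}
Consider a Nash equilibrium of a relay with slopes~\eqref{eq:slopes}, with $m$ sure players. Suppose that, for every $w\ge1$, the set $\{m,\dots,m+w-1\}$ meets at most $\lceil w/6\rceil$ of the reset sets. If $C_t$ does not meet $\{m,\dots,m+3\}$, then all members of $T_t$ are sure. This applies to all teams but at most one.
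\end{lemma}
\begin{proof}
Let $u$ be the number of mixers. All of them belong to teams, since the other players strictly prefer to abstain. A mixer has $\ell_{-i}\in\{m,\dots,m+u-1\}$, so Lemma~\ref{le:mixers} gives $u\le3\lceil u/6\rceil\le(u+5)/2$. Thus $u\le5$, and then the first inequality gives $u\le3$.

Every player who is not sure therefore has $\ell_{-i}\in\{m,\dots,m+3\}$. Suppose that $C_t$ misses this set, and let $i$ be among the first $m+1$ members of $T_t$. Then $b_i<m$, so $S_i$ misses the set too. If $i$ were not sure, we would have $G_i(p)=\varepsilon_ic_i>0$, which is impossible. Hence the first $\min\{|T_t|,m+1\}$ members are sure. As there are only $m$ sure players, these members form the whole team. The last claim is the hypothesis with $w=4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:unique}]
Let $r=\min\{\tau,n-\tau\}$, so that $(K-1)r\ge\tau$. Split $A$ into teams $T_1,\dots,T_{K-1}$ of size at most $r$, and choose a reserve team $T_0$ of $r$ players outside $A$. Any $K-1$ of the teams together have at least $\tau$ members. With $L=6K$, use the slopes~\eqref{eq:slopes} and the reset sets
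\[
C_0=(\tau-1+L\Z)\cup\{k:k\ge\tau-1\}\ ,\qquad C_t=\tau-1+6t+L\Z\quad(1\le t<K)\ .
\]
Every team has at most $\tau$ members, so $b_i\le\tau-3$. Consequently,
\begin{equation}\label{eq:top}
\tau-2\notin S_i\ \text{ for all team members } i\ ,\qquad \tau-1\notin S_i\ \text{ for all } i\in A\ .
\end{equation}

\emph{Part 1.} When exactly $A$ contributes, its members strictly prefer to contribute by~\eqref{eq:top}, and all other players strictly prefer to abstain. Now take any Nash equilibrium, with $m$ sure players.

Suppose that $m\le\tau-1$. An interval that starts at $m$ and meets $\{k\ge\tau-1\}$ contains $\tau-1$. Hence the number of reset sets that such an interval meets is at most the number of its elements congruent to $\tau-1$ modulo $6$. Lemma~\ref{le:window} applies and shows that $K-1$ entire teams are sure. Then $m\ge\tau$, a contradiction.

So $m\ge\tau$, and every player has $\ell_{-i}\ge\tau-1$ with certainty. All players outside $A$ then strictly prefer to abstain. The sure players must therefore be exactly those of $A$.

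\emph{Parts 2 and 3.} We have $\varepsilon_i\le1/(12n)\le1/(2L)$. Lemma~\ref{le:pay} gives $f_i\le Lc_i$ and $\sum_if_i(\ell)\le2KL\cmax\ell$. At most $2\tau$ players belong to teams, so the total is also at most $2L\cmax\tau$. The reserve team receives nothing at level $\tau$, because $\tau-1\in C_0$.

\emph{Part 4.} At a level $\ell\le\tau-1$, the set $\{\ell-1,\ell\}$ meets at most one reset set. In each of the other teams, the first $\ell+1$ members (or all, if there are fewer) have best response $1$. Thus $\sum_ir_i(a)\ge\min\{\ell+1,\tau\}=\ell+1$. By~\eqref{eq:drift} the drift is at least $1/n$, and level $\tau$ is reached in at most $n\tau$ expected steps.

Players outside the teams never enter. By~\eqref{eq:top}, the level never again falls below $\tau-1$, so no reserve player enters again. At level $\tau-1$, the only possible move is the entry of a member of $A$, and it occurs within $n$ expected steps. At a level of at least $\tau$, a contributing reserve player leaves as soon as she revises. Until such a departure the level stays at least $\tau$, since no member of $A$ leaves at level $\tau$. Each of the at most $r$ departures thus takes at most $2n$ expected steps. After the last one, at most one member of $A$ is missing. The total is at most $n\tau+2nr+n\le4n\tau$.
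\end{proof}

\subsection{Proof of Theorem~\ref{th:full}}
\begin{proof}
Split the players into $K=\lceil\sqrt n\,\rceil$ teams of size at most $K$. Use the slopes~\eqref{eq:slopes} and $C_t=\{k\in6t+6K\Z:k<n-K\}$. At most $7K-1$ consecutive integers in $\{0,\dots,n-1\}$ avoid $C_t$, so $f_i\le(7K-1)s_i\le7Kc_i$.

Take a Nash equilibrium with $m$ sure players. Lemma~\ref{le:window} gives $m\ge n-K$. Then no reset set meets $\{m,\dots,m+3\}$, and the same lemma shows that all players are sure. Since a Nash equilibrium exists, full participation is the unique one.
\end{proof}

\subsection{Proof of Theorem~\ref{th:logit}}
\begin{proof}
Split the players as evenly as possible into $K$ teams, with $C_t=6t+6K\Z$ and common slope $s$. Lemma~\ref{le:pay} bounds the payments.

At level $\ell$, at most one reset set meets $\{\ell-1,\ell\}$. The first $\ell+1$ members of every other team have $\Delta_i(\ell_{-i})=s$, and hence $r_i(a)\ge K/(K+1)$. Since $(K-1)K/(K+1)\ge K-2$,
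\begin{equation}\label{eq:eager}
\sum_ir_i(a)\ge(K-2)\min\{\ell+1,\lfloor n/K\rfloor\}\ .
\end{equation}
Let $\gamma=(1-x)/3$. As $2/K\le\gamma/2$, we have $(K-2)\lfloor n/K\rfloor\ge(1-\gamma)n$ for large $n$. For $\ell\le(1-2\gamma)n$ it follows that $\sum_ir_i(a)-\ell\ge\min\{\ell+1,\gamma n\}\ge\gamma(\ell+1)$. By~\eqref{eq:drift}, at all these levels
\begin{equation}\label{eq:bias}
P(a)-Q(a)\ge\gamma(\ell+1)/n\ ,\qquad P(a)\ge(1+\gamma)Q(a)\ .
\end{equation}

\emph{Part 1.} Put $w=2/\gamma$, $\delta_k=1/(k+1+w)$ and $H(\ell)=\sum_{k=0}^{\ell-1}\delta_k\le\ln(n+1)$. Note that $\delta_{\ell-1}-\delta_\ell=\delta_\ell\delta_{\ell-1}\le\delta_\ell/w$. Below level $xn$, the expected increase of $H$ in one step is
\[
P(a)\delta_\ell-Q(a)\delta_{\ell-1}\ \ge\ \frac{(\ell+1)\delta_\ell}{n}\Big(\gamma-\frac1w\Big)\ \ge\ \frac{\gamma}{2n(1+w)}\ .
\]
By optional stopping, the expected hitting time is at most $2n(1+w)\ln(n+1)/\gamma$.

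\emph{Part 2.} The chain is irreducible. Let $\pi$ be its stationary distribution. The stationary flows up and down between levels $k$ and $k+1$ are equal, and we call their value $F_k\le1$. By~\eqref{eq:bias}, for $k\le(1-2\gamma)n$ we have $F_k\ge(1+\gamma)F_{k-1}$ and $F_k\ge\gamma\,\pi(\ell=k)/n$. Each $k<xn=(1-3\gamma)n$ therefore has $\pi(\ell=k)\le(n/\gamma)(1+\gamma)^{1-\gamma n}$. Summing over $k$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:noiseUB}}
\begin{proof}
We use a sawtooth with gradual resets. Split the players as evenly as possible into $K=\lceil12/(1-x)\rceil$ teams. For an integer $h\ge1$ chosen below, let $L=2Kh$ and
\[
\Lambda_t(k)=\max\{0,\ 1-\operatorname{dist}(k,2ht+L\Z)/h\}\ .
\]
The sum of $\Lambda_t$ over a period is $h$. Hence there is an $L$-periodic function $\Psi_t$ with minimum $0$ and increments $\Psi_t(k+1)-\Psi_t(k)=1-2K\Lambda_t(k)$. It satisfies $\Psi_t\le L$. Set $f_i=s_i\Psi_t$ for $i\in T_t$, so that $B\le2Khn\max_is_i$.

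Consider a profile $p$ with
\begin{equation}\label{eq:var}
8Kv(p)\le h^2\ .
\end{equation}
Call team $t$ \emph{far} if $\operatorname{dist}(\mu(p),2ht+L\Z)\ge3h$. All but at most three teams are far. For a member $i$ of a far team, $\Lambda_t(\ell_{-i})>0$ implies $|\ell-\mu(p)|>2h-1\ge h$. By Chebyshev's inequality $\E[\Lambda_t(\ell_{-i})]\le1/(8K)$, and so
\begin{equation}\label{eq:far}
G_i(p)\ge\tfrac34s_i-\alpha\ .
\end{equation}
In each part we show that every equilibrium satisfies~\eqref{eq:var}, and that~\eqref{eq:far} forces $p_i\ge1-(1-x)/2$. This suffices, because then $\mu(p)\ge n-(1-x)n/2-3\lceil n/K\rceil\ge xn$ for large $n$.

\emph{Part 1.} Take $h=\lceil\sqrt{2Kn}\,\rceil$ and $s_i=2(\alpha+\beta^{-1}\ln K)$. Condition~\eqref{eq:var} holds since $v(p)\le n/4$. In a QRE, \eqref{eq:far} gives $p_i\ge K/(K+1)\geq 1-(1-x)/2$.

\emph{Part 2.} Take $h=\lceil5K(\sqrt{\eta n}+n^{1/3})\rceil$ and $s_i=4\alpha n/(n+i)\in[2\alpha,4\alpha]$. If $i\in T_t$ has $G_i(p)=0$, then $\alpha/s_i=1-2K\E[\Lambda_t(\ell_{-i})]$. Since $\Lambda_t$ is $(1/h)$-Lipschitz, this value is within $2K/h$ of $1-2K\E[\Lambda_t(\ell)]$, which does not depend on $i$. The numbers $\alpha/s_i$ are spaced $1/(4n)$ apart, so each team has at most $16Kn/h+1$ indifferent members. In an $\eta$-trembling equilibrium, every other player has $p_i(1-p_i)\le\eta$. Thus
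\[
8Kv(p)\le8K\eta n+\frac{32K^3n}{h}+2K^2\le\Big(\frac{8}{25K}+\frac{32}{125}+\frac2{25}\Big)h^2\le h^2\ .
\]
Now~\eqref{eq:far} gives $G_i(p)\ge\alpha/2>0$, and hence $p_i\ge1-\eta\ge 1-(1-x)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:noiseLB}}
\begin{lemma}\label{le:pivot}
For every airdrop and every mixed profile with variance $v>0$, we have $\sum_i|\E[\Delta_i(\ell_{-i})]|\le16B/\sqrt v$.
\end{lemma}
\begin{proof}
Extend each $f_i$ by zero to $\Z$. As $|\Delta_i(\ell_{-i})|\le f_i(\ell-1)+f_i(\ell)+f_i(\ell+1)$, the sum is at most $3B$. We may thus assume $v\ge1/2$. Each player adds at most $1/4$ to the variance, so the players can be split into two groups, each of variance at least $v/2-1/8\ge v/4$.

Let $X$ and $Y$ count the contributors of the two groups, and let $q$ be the law of $Y$. For $|\theta|\le\pi$, the characteristic function of $Y$ has modulus at most $\exp(-2\theta^2\operatorname{Var}(Y)/\pi^2)$. Fourier inversion gives $\max q\le\operatorname{Var}(Y)^{-1/2}\le2/\sqrt v$. By unimodality, $\sum_y|q(y-1)-q(y)|\le4/\sqrt v$. For $i$ in the first group, summation by parts gives
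\begin{align*}
|\E[\Delta_i(\ell_{-i})]|&=\Big|\E\sum_yf_i(X-a_i+y)\,\big(q(y-1)-q(y)\big)\Big|\\
&\le\E\sum_y\big(f_i(X+y)+f_i(X+y-1)\big)\,|q(y-1)-q(y)|\ .
\end{align*}
The sum over the first group is at most $2B\cdot4/\sqrt v$. The same holds for the second group.
\end{proof}

\begin{lemma}\label{le:cap}
For every airdrop, $\eta\in[0,1)$ and $z>0$, at least one of the following holds.
\begin{enumerate}
\item[(a)] There is an $\eta$-trembling equilibrium $p$ with $\mu(p)<z$.
\item[(b)] There is $p\in[0,1-\eta]^n$ with $\mu(p)=z$ and $\sum_i|\E[\Delta_i(\ell_{-i})]|\ge\alpha z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal X=\{y\in[0,1-\eta]^n:\sum_iy_i\le z\}$. By Kakutani's theorem, some $p\in\mathcal X$ maximizes $y\mapsto\sum_iG_i(p)y_i$ over $\mathcal X$. Then $G_i(p)<0$ implies $p_i=0$. If $\mu(p)<z$, then also $G_i(p)>0$ implies $p_i=1-\eta$, and (a) holds. Otherwise at least $z$ players have $p_i>0$. Each of them has $\E[\Delta_i(\ell_{-i})]\ge\alpha$, and (b) holds.
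\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:noiseLB}]
\emph{Part 1.} Let $v_0=\pab(1-\pab)$ and $\xi=\frac12\min\{v_0,x-\pab\}$. On the compact convex set $\mathcal X=\{p\in[0,1]^n:\sum_i|p_i-\pab|\le\xi n\}$ we have $\mu(p)<xn$ and $v(p)\ge v_0n/2$. Since $\sigma$ is $\frac14$-Lipschitz, Lemma~\ref{le:pivot} gives
\[
\sum_i|\sigma(\beta G_i(p))-\pab|\le\frac{4\beta B}{\sqrt{v_0n/2}}\qquad\text{for all } p\in\mathcal X\ .
\]
If the right side were at most $\xi n$, Brouwer's theorem would give a QRE in $\mathcal X$. Hence $B>\xi\sqrt{v_0/2}\;n^{3/2}/(4\beta)$.

\emph{Part 2.} Case (b) of Lemma~\ref{le:cap} must hold for $z=xn$. Its profile has $v(p)\ge\eta xn$, so Lemma~\ref{le:pivot} gives $\alpha xn\le16B/\sqrt{\eta xn}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ce}}
\begin{proof}
We obtain weights on the players from duality. We then let players in one at a time, and show that the weighted reward of those still waiting must grow linearly.

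\emph{Step 1: duality.} The minimum of $\E[\ell]$ subject to~\eqref{eq:ce} exceeds $8m$. By linear programming duality, there are $w_i,w_i'\ge0$ such that every pure profile satisfies
\[
\ell+\sum_i\big(w_i(1-a_i)-w_i'a_i\big)\big(\Delta_i(\ell_{-i})-\alpha\big)>8m\ .
\]
Let $\bar p_i=w_i/(w_i+w_i')$, with $0/0=0$. Under a mixed profile $p$, the $i$-th summand has expectation $0$ if $p_i=\bar p_i$, and $w_iG_i(p)$ if $p_i=0$. Taking $p=\bar p$ gives $\sum_i\bar p_i>8m$.

Draw independent Bernoulli variables $\xi_i$ with means $\bar p_i$. For a set $W$ of waiting players, let $Y_W=\sum_{i\notin W}\xi_i$ and
\[
U(W)=\sum_{i\in W}w_i\ ,\quad \Phi(W)=\sum_{i\in W}w_i\E[f_i(Y_W)]\ ,\quad \Phi^+(W)=\sum_{i\in W}w_i\E[f_i(Y_W+1)]\ .
\]
Taking $p=0$ on $W$ and $p=\bar p$ elsewhere, we obtain
\begin{equation}\label{eq:dual}
\Phi^+(W)\ge\Phi(W)+\alpha U(W)\qquad\text{whenever }\E[Y_W]\le8m\ .
\end{equation}

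\emph{Step 2: setting aside the best paid players.} Let $\omega(k)=\min\{1,9m^2/(k+1)^2\}$, so that $\sum_{k\ge0}\omega(k)\le6m$. The scores $\sum_{k=0}^n\omega(k)f_i(k)$ of all players add up to at most $6mB$. Let $W_0$ consist of all players except $m$ with the largest scores. Then
\begin{equation}\label{eq:poor}
\sum_{k=0}^n\omega(k)f_i(k)\le6B\qquad\text{for all }i\in W_0\ .
\end{equation}
Moreover $U(W_0)>0$, because $\sum_{i\in W_0}\bar p_i>7m$.

\emph{Step 3: letting players in.} We construct deterministic sets $W_{t+1}=W_t\setminus\{j_t\}$. Put $y_t=\bar p_{j_t}$ and $z_t=y_0+\dots+y_{t-1}$, and stop at the first $N$ with $z_N\ge m$. While $z_t<m$, we have $\E[Y_{W_t}]<2m$ and $\sum_{i\in W_t}\bar p_i>6m$.

Each $j\in W_t$ accounts for some fraction of each of the three sums $U(W_t)$, $\Phi(W_t)$ and $\Phi^+(W_t)$, where the fraction is zero if the sum vanishes. All these fractions add up to at most $3$. So we can choose $j_t$ with $y_t>0$ whose three fractions are each at most $y_t/(2m)$. Conditioning on $\xi_{j_t}$ and using~\eqref{eq:dual},
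\begin{align*}
U(W_{t+1})&\ge\Big(1-\frac{y_t}{2m}\Big)U(W_t)\ ,\\
\Phi(W_{t+1})&\ge\Big(1-\frac{y_t}{2m}\Big)\big((1-y_t)\Phi(W_t)+y_t\Phi^+(W_t)\big)\ge\Big(1-\frac{y_t}{2m}\Big)\big(\Phi(W_t)+\alpha y_tU(W_t)\big)\ .
\end{align*}
With $\theta_t=\prod_{u<t}(1-y_u/(2m))$, induction gives $U(W_t)\ge\theta_tU(W_0)$ and $\Phi(W_t)\ge\theta_t\alpha z_tU(W_0)$. For $t<N$ we have $\theta_t\ge1-z_t/(2m)\ge1/2$. Also $\sum_{t<N}y_tz_t=\frac12(z_N^2-\sum_{t<N}y_t^2)\ge\frac12z_N(z_N-1)\ge m^2/4$. Therefore
\begin{equation}\label{eq:grow}
\sum_{t<N}y_t\Phi(W_t)\ge\alpha m^2U(W_0)/8\ .
\end{equation}

\emph{Step 4: comparison with the budget.} The process $Y_{W_t}$ is non-decreasing, so it steps from $k$ to $k+1$ at most once. The probability that it does so is $\sum_{t<N}y_t\Pr[Y_{W_t}=k]$, and this is at most $\Pr[Y_{W_N}\ge k+1]$. Since $\E[Y_{W_N}]\le2m+1\le5m/2$, we have $\E[Y_{W_N}^2]\le9m^2$. By Markov's inequality, the probability is at most $\omega(k)$. Using~\eqref{eq:poor},
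\[
\sum_{t<N}y_t\Phi(W_t)\le\sum_{i\in W_0}w_i\sum_{k=0}^n\omega(k)f_i(k)\le6B\,U(W_0)\ .
\]
Together with~\eqref{eq:grow}, this gives $B\ge\alpha m^2/48$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:restricted}}
\begin{proof}
\emph{Equal airdrops.} The common reward $f$ is at most $B/n$. Let $\Delta$ be its increment. The function $f(\ell)-\alpha\ell$ is an exact potential, so a maximizer is a pure Nash equilibrium. Its level satisfies $\alpha\ell\le f(\ell)-f(0)\le B/n$. Securing $x$ in all Nash equilibria thus requires $B\ge\alpha xn^2$.

For QRE, let $\varphi(t)=\E[\Delta(\mathrm{Bin}(n-1,t))]$. A solution of $\sigma(\beta(\varphi(t)-\alpha))=t$ gives a symmetric QRE. If there is none with $t<x$, then by continuity the left side exceeds $t$ on $[0,x)$. Hence $\varphi(t)\ge4(t-\pab)/\beta$ on $(\pab,x)$. The derivative of $\E[f(\mathrm{Bin}(n,t))]$ is $n\varphi(t)$, and integration gives $B/n\ge2n(x-\pab)^2/\beta$.

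\emph{Monotone airdrops.} Let $M(k)=\sum_i(\Delta_i(k)+\Delta_i(k-1))\ge0$, where $\Delta_i(-1)=\Delta_i(n)=0$. Then $\sum_kM(k)\le2B$ and $\sum_i\Delta_i(\ell_{-i})\le M(\ell)$. Put $x_0=(\pab+x)/2$ and $\kappa=\min\{\alpha x_0,4(x_0-\pab)/\beta\}$. We claim that each integer $z\in[x_0n,xn)$ is the mean of a mixed profile with $\E[M(\ell)]\ge\kappa n$.

If $x$ is secured in all Nash equilibria, this follows from Lemma~\ref{le:cap} with $\eta=0$. If $x$ is secured in all QRE, let $R_i(p)=\sigma(\beta G_i(p))$, and take a Brouwer fixed point of $p\mapsto R(p)\min\{1,z/\sum_iR_i(p)\}$. Its mean is at most $z$, so it is not a QRE. Hence $\mu(p)=z<\sum_iR_i(p)\le n\pab+\frac\beta4\E[M(\ell)]$, which proves the claim.

Under such a profile, the law of $\ell$ is unimodal with mode $z$. It is therefore a mixture of uniform laws on integer intervals containing $z$, and one such interval $I_z$ has $\sum_{k\in I_z}M(k)\ge\kappa n|I_z|$. Take a minimal subfamily of the intervals $I_z$ with the same union. It covers no point more than twice, so $\kappa n\big((x-x_0)n-1\big)\le2\sum_kM(k)\le4B$.
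\end{proof}

\subsection{Proof of Theorem~\ref{th:slow}}
\begin{proof}
Let $x_0=(\pab+x)/2$, $k_0=\lceil x_0n\rceil$, $k_1=\lceil xn\rceil$ and $\lambda=e^{\alpha\beta}x_0/(1-x_0)>1$. Suppose that we have positive numbers $P_k\le1$ and $Q_k$ such that $P(a)\le P_k$ and $Q(a)\ge Q_k$ for every profile $a$ of level $k$, for $k_0\le k<k_1$.

Define $H(k)=0$ for $k\le k_0$ and $H(k+1)=H(k)+\delta_k$ for $k_0\le k<k_1$, where $\delta_{k_0}=1/P_{k_0}$ and $\delta_k=\delta_{k-1}Q_k/P_k$. The expected increase of $H$ in one step is at most $1$ at level $k_0$, and at most $0$ at all other levels below $k_1$. By optional stopping,
\begin{equation}\label{eq:product}
\thit(xn)\ge H(k_1)\ge\delta_{k_1-1}\ge\prod_{k=k_0}^{k_1-2}\frac{Q_{k+1}}{P_k}\ .
\end{equation}

Let $D(k)=\sum_i\max\{\Delta_i(k),0\}$. For $y\ge0$ we have $\sigma(\beta(y-\alpha))\le\pab+\beta y/4$ and $1-\sigma(\beta(y-\alpha))\ge(1-\pab)e^{-\beta y}$. Using Jensen's inequality for the downward move, we may take
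\[
P_k=\min\Big\{1,\frac{(n-k)\pab+\beta D(k)/4}{n}\Big\}\ ,\qquad Q_{k+1}=\frac{k+1}{n}(1-\pab)\,e^{-\beta D(k)/(k+1)}\ .
\]
For $x_0n\le k<xn$ this gives $Q_{k+1}/P_k\ge\lambda e^{-\kappa_2D(k)/n}$, where $\kappa_2=\beta/x_0+\beta/(4\pab(1-x))$. The sum $\sum_kD(k)$ is at most $B$ for a monotone airdrop. It is at most $nB$ for any airdrop, since $D(k)\le\sum_if_i(k+1)$.

For an equal airdrop, we take instead the exact transition probabilities, which depend only on the level. Then $Q_{k+1}/P_k=\frac{k+1}{n-k}e^{\alpha\beta}e^{-\beta\Delta(k)}\ge\lambda e^{-\beta\Delta(k)}$. The sum of $\Delta(k)$ over an interval telescopes to at most $B/n$, and $\beta\le\kappa_2$.

In each case~\eqref{eq:product} gives the claim for large $n$, with $\kappa_1=\frac12(x-x_0)\ln\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
Let $K=\lceil12/(1-x)\rceil$. The airdrop $f_i(\ell)=(\alpha+\beta^{-1}\ln K)\ell$ is equal and monotone, and has budget $O(n^2)$. Contributing is strictly dominant and has logit probability $K/(K+1)>x$. In particular~\eqref{eq:eager} holds. This airdrop thus secures $x$ in all five senses, which gives all the quadratic upper bounds.

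The lower bounds for equal and for monotone airdrops follow from Theorems~\ref{th:restricted} and~\ref{th:slow}, because a Nash equilibrium is also an $\eta$-trembling equilibrium and a correlated equilibrium.

For general airdrops, the first row follows from Theorems~\ref{th:logit} and~\ref{th:slow}. In the second row, the upper bound is Theorem~\ref{th:unique} with $\tau=\lceil xn\rceil$. The lower bound $B\ge\alpha xn$ holds because every player has non-negative expected utility in a Nash equilibrium. The third and fourth rows follow from Theorems~\ref{th:noiseUB} and~\ref{th:noiseLB}, since $n^{4/3}\le\sqrt\eta\,n^{3/2}$ for $\eta\ge n^{-1/3}$. The last lower bound is Theorem~\ref{th:ce} with $m=\lceil xn/8\rceil-1$.
\end{proof}

\end{document}
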